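# Expand the Square: Short Proofs for Stochastic Optimization with Double Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Dahan and Levy (2025) says that corrected momentum, run along averaged iterates, estimates the gradient with mean squared error $O(1/t)$, whatever rule produces the iterates. We simplify this result and its main application. **First**, we prove the theorem by expanding a single square. The variance terms telescope and leave an exact formula for the error, which gives the bound with smaller constants. **Second**, we derive the convergence guarantee of their method $\mu^2$-SGD from one descent inequality. This argument holds for **every positive learning rate** and allows constrained minimizers. We also show that the guarantee stated for their accelerated method is false, and we prove that guarantee for a simpler accelerated method.

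## 1 Introduction

In Stochastic Convex Optimization (SCO), the learning rate of SGD has to be matched to the noise, because the error of a stochastic gradient does not decay. Dahan and Levy (2025), henceforth [DL], address this with an estimator $d_t$ that uses one sample per round and satisfies

$$\mathbf E\|d_t-\nabla f(x_t)\|^2\le \tilde\sigma^2/t .$$

This is their main result (Thm. 4.1 there). They deduce from it that $\mu^2$-SGD attains the rate of tuned SGD over a wide interval of learning rates (Thm. 4.2), and they state an accelerated counterpart (Thm. 5.2). Our versions of these three statements carry the same numbers.

**Contributions.**

- **For the estimator:** The usual proof splits the new noise into a gradient-noise term and a correction term. These are correlated, so it separates them with $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$, and then sums a martingale or solves a recursive inequality. That proof is already short, and we keep its starting point: fresh noise is orthogonal to the past. We remove the splitting and the estimate that it requires. When the square is expanded exactly, the variance added in one round is subtracted in the next. No inequality occurs until the hypotheses are substituted into the final formula.
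- **For $\mu^2$-SGD:** The proof in [DL] combines an online-to-batch theorem, a regret bound, the self-bounding property of smooth functions, and a lemma that resolves an implicit system of inequalities. We replace all four by one descent inequality. The hypotheses $\nabla f(w^*)=0$ and $\eta\le1/(8LT)$ served the last two tools, and they disappear with them.
- **For $\mu^2$-ExtraSGD:** This method evaluates a sample at a point that depends on the same sample, so the main theorem does not apply to it. We give a one-dimensional problem on which it fails to converge to the minimum. A method with a single projection per round attains the intended bound.

**Related Work:** Averaging the query points is the Anytime scheme of Cutkosky (2019), and corrected momentum is the STORM estimator of Cutkosky and Orabona (2019). The standard recursive inequality for STORM appears, for example, as Lemma 7 of Fatkhullin et al. (2023). Shrinking-error bounds along slowly moving points were proved for stochastic Frank–Wolfe by Zhang et al. (2019) and Xie et al. (2019), and for Anytime averages by Zhang et al. (2022).

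Exact error formulas are known for SARAH (Nguyen et al., 2017) and for a hybrid estimator with two independent samples per round (Tran-Dinh et al., 2019). In those settings the correlation described above does not arise. The algebraic identity that we use is classical (it is a form of Stewart's theorem), but we have not seen it used to telescope the STORM error.

Our descent inequality is the standard one from accelerated methods (Auslender and Teboulle, 2006; Tseng, 2008; Lan, 2012). Bounding its curvature term by the diameter is the Frank–Wolfe argument (Frank and Wolfe, 1956; Jaggi, 2013). Wang et al. (2021) treat Frank–Wolfe and momentum methods in a common framework. A recent asynchronous analysis of $\mu^2$-SGD (Dahan et al., 2026) allows constrained minimizers, but still requires $\eta\le1/(4LT)$. Choquette-Choo et al. (2024) combined Nesterov acceleration with recursive gradients for private optimization, and our accelerated method is a close relative of theirs.

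## 2 Setting

We minimize $f(x)=\mathbf E_{z\sim\mathcal D}f(x;z)$ over a compact convex set $\mathcal K\subset\mathbb R^n$, using i.i.d. samples $z_1,z_2,\ldots$. Stochastic gradients are unbiased, so the noise

$$\xi(x;z):=\nabla f(x;z)-\nabla f(x)$$

has mean zero for each fixed $x$.

Let $\mathcal F_{t-1}$ be the history before $z_t$ is drawn, including any internal randomness of the method. The sample $z_t$ is independent of $\mathcal F_{t-1}$. A sequence $\{x_t\}$ is *predictable* if each $x_t$ is $\mathcal F_{t-1}$-measurable.

**Assumptions.** The diameter of $\mathcal K$ is at most $D$, and for all $x,y\in\mathcal K$,

$$\mathbf E\|\xi(x;z)\|^2\le\sigma^2, \tag{1}$$

$$\mathbf E\|\xi(x;z)-\xi(y;z)\|^2\le\sigma_L^2\|x-y\|^2, \tag{2}$$

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|. \tag{3}$$

These are the assumptions of [DL], except that they impose (3) on every sample loss, which is stronger.

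**Notation:** We write $\tilde\sigma^2:=32D^2\sigma_L^2+2\sigma^2$, as in [DL], and $\Pi_{\mathcal K}$ for Euclidean projection. We fix $w^*\in\arg\min_{\mathcal K}f$ and set $\Delta_t:=f(x_t)-f(w^*)$.

## 3 Momentum Mechanisms

### 3.1 Mechanism I: Averaging the Iterates

For $t\ge1$ let

$$\alpha_t=t+1,\qquad A_t=\alpha_1+\dots+\alpha_t=\frac{t(t+3)}2,\qquad \gamma_t=\frac{\alpha_t}{A_t},$$

and let $A_0=0$. The weighted averages of iterates $w_t\in\mathcal K$ are $x_1=w_1$ and

$$x_t=(1-\gamma_t)x_{t-1}+\gamma_tw_t\in\mathcal K. \tag{4}$$

Since $(t+1)^2\le t(t+3)$,

$$\alpha_t\gamma_t\le2\quad(t\ge1),\qquad\quad \|x_t-x_{t-1}\|\le\gamma_tD\le\frac{2D}{t+1}\quad(t\ge2). \tag{5}$$

### 3.2 Mechanism II: Correcting the Momentum

The STORM estimator along $\{x_t\}$, with momentum weights $\beta_t=1/\alpha_t$, is $d_1=\nabla f(x_1;z_1)$ and

$$d_t=\nabla f(x_t;z_t)+\frac{t}{t+1}\big(d_{t-1}-\nabla f(x_{t-1};z_t)\big),\qquad t\ge2. \tag{6}$$

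Its error is $\epsilon_t:=d_t-\nabla f(x_t)$.

## 4 Our Approach: An Exact Formula for the Error

The following is Algorithm 1 of [DL], with the weights used in their theorems.

> **Algorithm 1: $\mu^2$-SGD.**
> Take $x_1=w_1\in\mathcal K$, draw $z_1$, and set $d_1=\nabla f(x_1;z_1)$. For $t=2,\dots,T$:
> 1. Choose $w_t\in\mathcal K$ by any rule based on the history.
> 2. Compute $x_t$ by (4).
> 3. Draw $z_t$ and compute $d_t$ by (6).
>
> Output $x_T$.

The order of the steps makes $\{x_t\}$ predictable.

**Theorem 4.1 (Main theorem).** *Assume (1) and (2). For every update rule in Algorithm 1 and every $t\ge1$,*

$$\mathbf E\|\epsilon_t\|^2\;\le\;\frac{(t+3)\sigma^2+4(t-1)\sigma_L^2D^2}{(t+1)^2}\;\le\;\frac{\tilde\sigma^2}{t+1}.$$

This implies the bound $\tilde\sigma^2/t$ of [DL]. For optimization we use their update rule

$$w_t=\Pi_{\mathcal K}(w_{t-1}-\eta\alpha_{t-1}d_{t-1}). \tag{7}$$

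**Theorem 4.2 ($\mu^2$-SGD with any learning rate).** *Let $f$ be convex and assume (1)–(3). For every $\eta>0$, Algorithm 1 with rule (7) satisfies*

$$\mathbf E\Delta_T\le\frac{3D^2}{2\eta T^2}+\frac{2LD^2}{T}+\frac{2\tilde\sigma D}{\sqrt T}+\frac{4D\|\nabla f(w^*)\|}{T^2}.$$

The proof is in Appendix A.

**Stability of $\mu^2$-SGD.** Suppose, as [DL] do, that $w^*$ is a global minimizer, so that the last term vanishes. For $\eta\le1/(8LT)$ we obtain

$$\mathbf E\Delta_T\le\frac{7D^2}{4\eta T^2}+\frac{2\tilde\sigma D}{\sqrt T}.$$

This is their Thm. 4.2, without its additional term $\eta\tilde\sigma^2$. Moreover, the rate $O(LD^2/T+\tilde\sigma D/\sqrt T)$ holds for all

$$\eta\ \ge\ \frac1{8LT+\tilde\sigma T^{3/2}/D}.$$

Thus their interval of good learning rates extends to a half-line. To see why large steps are harmless, note that $w_t$ minimizes $d_{t-1}\cdot w+\|w-w_{t-1}\|^2/(2\eta t)$ over $\mathcal K$. As $\eta$ grows, this becomes the linear subproblem of Frank–Wolfe.

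### 4.1 Proof of Thm. 4.1

*Proof.* Let $z$ be a sample independent of the run, and set

$$v_t:=\mathbf E\|\xi(x_t;z)\|^2,\qquad m_t:=\mathbf E\|\xi(x_t;z)-\xi(x_{t-1};z)\|^2 .$$

Fix $t\ge2$, and write $a=\xi(x_t;z_t)$ and $b=\xi(x_{t-1};z_t)$. Then (6) reads

$$(t+1)\epsilon_t=t\epsilon_{t-1}+\big[(t+1)a-tb\big].$$

Given $\mathcal F_{t-1}$, the vectors $\epsilon_{t-1},x_{t-1},x_t$ are fixed and $z_t$ is fresh. So the bracket has conditional mean zero, and its expected inner product with $\epsilon_{t-1}$ vanishes. Its square is

$$\|(t+1)a-tb\|^2=(t+1)\|a\|^2-t\|b\|^2+t(t+1)\|a-b\|^2 .$$

The three squared norms on the right have expectations $v_t$, $v_{t-1}$ and $m_t$. Hence

$$(t+1)^2\mathbf E\|\epsilon_t\|^2-t^2\mathbf E\|\epsilon_{t-1}\|^2=(t+1)v_t-tv_{t-1}+t(t+1)m_t .$$

Both differences telescope. Since $\mathbf E\|\epsilon_1\|^2=v_1$, for every $t\ge1$ we get

$$\boxed{\;(t+1)^2\,\mathbf E\|\epsilon_t\|^2=(t+1)v_t+2v_1+\sum_{s=2}^t s(s+1)m_s\;} \tag{8}$$

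Now $v_1,v_t\le\sigma^2$ by (1), and $s(s+1)m_s\le4\sigma_L^2D^2$ by (2) and (5). This gives the first inequality of the theorem. The second follows from $t+3\le2(t+1)$. ∎

**Comment:** The derivation of (8) applies to any predictable sequence in $\mathcal K$. Averaging enters only in the bound on $m_s$. If the noise does not depend on $x$ and has variance $\sigma^2$, then (8) gives $\mathbf E\|\epsilon_t\|^2=(t+3)\sigma^2/(t+1)^2$. So the coefficient of $\sigma^2$ in the first bound of Thm. 4.1 is sharp for every $t$.

## 5 Accelerated Version: A Counterexample and a Repair

The method $\mu^2$-ExtraSGD (Algorithm 2 of [DL]) starts from $y_0\in\mathcal K$. In round $t\ge1$ it draws $z_t$ and computes, row by row,

$$
\begin{aligned}
\hat x_t&=(1-\gamma_t)x_{t-1}+\gamma_ty_{t-1},&\quad \hat d_t&=\nabla f(\hat x_t;z_t)+h_t,&\quad w_t&=\Pi_{\mathcal K}(y_{t-1}-\eta\alpha_t\hat d_t),\\
x_t&=(1-\gamma_t)x_{t-1}+\gamma_tw_t,& d_t&=\nabla f(x_t;z_t)+h_t,& y_t&=\Pi_{\mathcal K}(y_{t-1}-\eta\alpha_td_t).
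\end{aligned}\tag{9}
$$

Here $h_1=0$, and $h_t=\frac t{t+1}(d_{t-1}-\nabla f(x_{t-1};z_t))$ for $t\ge2$. The value of $x_0$ is irrelevant because $\gamma_1=1$.

Thm. 5.2 of [DL] asserts that $\mathbf E\Delta_T=O\big(D^2/(\eta T^2)+\tilde\sigma D/\sqrt T\big)$ for $\eta\le1/(2L)$. Its proof applies the main theorem to $\{x_t\}$. However, $x_t$ in (9) depends on $z_t$ through $\hat d_t$, so it is not predictable. The conclusion itself fails.

**Theorem 5.1 (Counterexample).** *There is a distribution on two convex, $1$-smooth losses on $\mathcal K=[0,1]$ such that method (9), with $\eta=1/2=1/(2L)$ and any $y_0\in\mathcal K$, has $\liminf_{T\to\infty}\mathbf E\Delta_T>0$.*

**Our Approach.** We drop the extragradient step and run the estimator along the look-ahead points, which are predictable. The result is the accelerated scheme of Tseng (2008) and Lan (2012), driven by (6).

> **Algorithm 2.**
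> Take $x_0=w_0\in\mathcal K$. For $t=1,\dots,T$:
> 1. Set $q_t=(1-\gamma_t)x_{t-1}+\gamma_tw_{t-1}$.
> 2. Draw $z_t$ and compute $d_t$ as in Section 3.2, with $\{q_t\}$ in place of $\{x_t\}$.
> 3. Set $w_t=\Pi_{\mathcal K}(w_{t-1}-\eta\alpha_td_t)$ and compute $x_t$ by (4).
>
> Output $x_T$.

**Theorem 5.2 (Accelerated guarantee).** *Let $f$ be convex and assume (1)–(3). For $0<\eta\le1/(2L)$, Algorithm 2 satisfies*

$$\mathbf E\Delta_T\le\frac{D^2}{\eta T^2}+\frac{2\tilde\sigma D}{\sqrt T}.$$

The rate and the range of learning rates are those claimed for (9). A round now takes one sample, two gradients and one projection, whereas (9) takes one sample, three gradients and two projections. The two theorems are proved in Appendices B and C.

## 6 Conclusion

The shrinking error of double momentum follows from the equality (8), which holds along any predictable sequence. Together with one descent inequality, it gives the guarantee for $\mu^2$-SGD with no upper limit on the learning rate, and it gives an accelerated rate. The counterexample shows that the query point cannot in general be allowed to depend on the current sample.

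## A Proof of Thm. 4.2

Write $r_t:=\|w_t-w^*\|^2$. The following deterministic inequality serves both convergence theorems.

**Lemma A.1.** *Let $f$ be convex and satisfy (3). Let $x_{t-1},w_{t-1},q\in\mathcal K$, $d\in\mathbb R^n$ and $\lambda>0$. If $w_t=\Pi_{\mathcal K}(w_{t-1}-\lambda\alpha_td)$ and $x_t$ is given by (4), then*

$$A_t\Delta_t-A_{t-1}\Delta_{t-1}\le\frac{r_{t-1}-r_t-\|w_t-w_{t-1}\|^2}{2\lambda}+\frac{LA_t}2\|x_t-q\|^2+\alpha_tD\|d-\nabla f(q)\|.$$

*Proof.* The affine function $\ell(u)=f(q)+\nabla f(q)\cdot(u-q)$ satisfies $\ell(u)\le f(u)\le\ell(u)+\frac L2\|u-q\|^2$ on $\mathcal K$. By (4),

$$A_t\ell(x_t)=A_{t-1}\ell(x_{t-1})+\alpha_t\ell(w^*)+\alpha_t\nabla f(q)\cdot(w_t-w^*).$$

Therefore

$$A_t\Delta_t-A_{t-1}\Delta_{t-1}\le\alpha_t\nabla f(q)\cdot(w_t-w^*)+\frac{LA_t}2\|x_t-q\|^2 .$$

Replacing $\nabla f(q)$ by $d$ costs at most $\alpha_tD\|d-\nabla f(q)\|$. Finally, the optimality condition for the projection gives

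$$\lambda\alpha_td\cdot(w_t-w^*)\le(w_{t-1}-w_t)\cdot(w_t-w^*)=\tfrac12\big(r_{t-1}-r_t-\|w_t-w_{t-1}\|^2\big).\qquad∎$$

We also use the elementary bounds

$$A_T\ge\frac{T^2}2,\qquad\quad\sum_{t=1}^T\frac{\alpha_t}{\sqrt t}\le T^{3/2}+2\sqrt T\le\frac{2A_T}{\sqrt T}. \tag{10}$$

*Proof of Thm. 4.2.* For $t\ge2$, apply Lemma A.1 with $q=x_{t-1}$, $d=d_{t-1}$ and $\lambda=\eta/c_t$, where $c_t=1+1/t$. By (5), the curvature term is at most $\frac L2\alpha_t\gamma_tD^2\le LD^2$. Since $c_{t+1}\le c_t$,

$$A_t\Delta_t-A_{t-1}\Delta_{t-1}\le\frac{c_tr_{t-1}-c_{t+1}r_t}{2\eta}+LD^2+\alpha_tD\|\epsilon_{t-1}\| .$$

Thm. 4.1 and Jensen's inequality give $\mathbf E\|\epsilon_{t-1}\|\le\tilde\sigma/\sqrt t$. Smoothness gives $A_1\Delta_1\le2D\|\nabla f(w^*)\|+LD^2$. Summing over $t=2,\dots,T$, with $c_2r_1\le3D^2/2$, we obtain

$$A_T\,\mathbf E\Delta_T\le2D\|\nabla f(w^*)\|+\frac{3D^2}{4\eta}+LD^2T+\tilde\sigma D\sum_{t=2}^T\frac{\alpha_t}{\sqrt t}.$$

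Divide by $A_T$ and use (10). ∎

## B Proof of Thm. 5.1

*Proof.* Let $p=1/4051$ and $\delta=1/8100$. The sample loss is $\frac12(x-1)^2$ with probability $p$ (a *quadratic round*) and $\delta x$ otherwise (a *linear round*). All assumptions of [DL] hold with $D=L=\sigma=\sigma_L=1$. Since $(1-p)\delta=p/2$, we have $f'(x)=p(x-\frac12)$, so

$$\Delta_T=\tfrac p2\big(x_T-\tfrac12\big)^2 .$$

Put $Q_t=-\alpha_td_t/2$ and $\hat Q_t=-\alpha_t\hat d_t/2$. Then $w_t=\Pi_{\mathcal K}(y_{t-1}+\hat Q_t)$ and $y_t=\Pi_{\mathcal K}(y_{t-1}+Q_t)$.

**Part I: The Dynamics.** Let $t\ge2$. In a linear round, (9) gives

$$\hat Q_t=Q_t=Q_{t-1}-\delta/2,\qquad w_t=y_t. \tag{11}$$

Let $\kappa=\alpha_t\gamma_t/2=(t+1)^2/(t(t+3))$. Then $8/9\le\kappa\le1$, where the lower bound is equivalent to $(t-3)^2\ge0$. In a quadratic round, (9) gives

$$\hat Q_t=Q_{t-1}+\tfrac12(1-x_{t-1})+\kappa(x_{t-1}-y_{t-1}),\qquad Q_t=\hat Q_t-\kappa(w_t-y_{t-1}).$$

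Since $\frac12(1-x_{t-1})\le\kappa(1-x_{t-1})$, it follows that

$$\hat Q_t\le Q_{t-1}+\kappa,\qquad Q_t\le Q_{t-1}+\kappa(1-w_t). \tag{12}$$

**Part II: An Invariant.** We show by induction that $Q_t\le1/9$ on every sample path. If the first round is linear, then $Q_1=-\delta$. If it is quadratic, then $x_1=w_1=1$ and $Q_1=0$.

By (11) and (12), a later round cannot increase $Q$ if it is linear or if $w_t=1$. In the remaining case the round is quadratic and $w_t<1$, which forces $w_t\ge y_{t-1}+\hat Q_t$. Then

$$Q_t\le(1-\kappa)\hat Q_t\le\frac{1-\kappa}9+\kappa(1-\kappa)\le\frac{1-\kappa}{9}+\frac\kappa9=\frac19 .$$

**Part III: The Bias.** Suppose that $t>1980$ and that the last $1980$ rounds, up to and including round $t$, are linear. By (11) and Part II, $Q\le\frac19-\frac{1800}{16200}=0$ after the first $1800$ of them. In the $j$-th of the remaining $180$ rounds, $Q\le-j/16200$. Since $\sum_{j=1}^{180}j=16290>16200$, these steps bring $y$ to $0$. Hence $w_t=y_t=0$.

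A union bound now gives $\mathbf Ew_t\le1980p<0.49$ for all $t>1980$. As $x_T=A_T^{-1}\sum_{t\le T}\alpha_tw_t$, we get $\limsup_T\mathbf Ex_T\le0.49$. By Jensen's inequality,

$$\liminf_{T\to\infty}\mathbf E\Delta_T\ge\tfrac p2\cdot10^{-4}>0.\qquad∎$$

## C Proof of Thm. 5.2

*Proof.* **Part I: The Estimator.** The points $q_t\in\mathcal K$ are predictable, and $x_t-q_t=\gamma_t(w_t-w_{t-1})$. For $t\ge2$,

$$\|q_t-q_{t-1}\|\le\|q_t-x_{t-1}\|+\|x_{t-1}-q_{t-1}\|\le(\gamma_t+\gamma_{t-1})D\le4D/t .$$

So (8) holds along $\{q_t\}$, with $s(s+1)m_s\le16\frac{s+1}{s}\sigma_L^2D^2\le24\sigma_L^2D^2$ for $s\ge2$. Hence $\mathbf E\|d_t-\nabla f(q_t)\|^2\le\tilde\sigma^2/t$.

**Part II: Descent.** Apply Lemma A.1 with $q=q_t$, $d=d_t$ and $\lambda=\eta$. By (5) and $\eta\le1/(2L)$,

$$\frac{LA_t}2\|x_t-q_t\|^2=\frac{L\alpha_t\gamma_t}2\|w_t-w_{t-1}\|^2\le\frac{\|w_t-w_{t-1}\|^2}{2\eta},$$

so the negative term in the lemma absorbs the curvature term. Summing over $t=1,\dots,T$ and using Part I gives

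$$A_T\,\mathbf E\Delta_T\le\frac{D^2}{2\eta}+\tilde\sigma D\sum_{t=1}^T\frac{\alpha_t}{\sqrt t}.$$

Divide by $A_T$ and use (10). ∎
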